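# Mean-Square Stability of Diffusion Kernel LMS on Arbitrary Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features were brought into diffusion kernel LMS to keep the size of the solution fixed. We show that they also decide whether the filter is stable. With $D$ features, any step size $0<\mu<2$, any network and any stationary data of finite power, the mean-square error converges. No independence, mixing, excitation or model assumption is needed. The worst-case ratio of the root-mean-square error to that of the labels is $\frac{\ln D}{\pi(2-\mu)}+O_\mu(1)$, for almost every draw of the features. The exact Gaussian kernel filter, in contrast, is unstable at every step size. For every bounded target with a discontinuity, and for some continuous targets, there is a bounded, stationary, mixing input on which its noiseless mean-square error is unbounded. Convergence is restored by a Dini–Lipschitz condition on the target, or by a shrinkage factor $n/(n+1)$ in the update.

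## I. Introduction

Adaptive filters are mostly run on time series. In sensor networks, system identification and prediction, successive inputs are dependent, and so are the inputs of neighboring nodes. The step size is constant and often large, and the model is rarely exact. The first question about such a filter is whether its learning curve, the mean-square error (MSE) as a function of time, stays bounded and settles.

In this paper we answer that question for the kernel LMS (KLMS) [2] and its diffusion version. Bouboulis, Chouvardas and Theodoridis [1] made the latter practical by replacing the growing kernel expansion with $D$ random Fourier features (RFF) [3]. Their mean-square analysis takes i.i.d. Gaussian inputs, drops the approximation error of the features, and neglects a term of order $\mu^2$. Their experiments, however, use $\mu=1$ and include recursive time-series models. This leaves open whether the filter is stable on such data, and whether stability survives as $D\to\infty$.

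Most mean-square analyses of diffusion LMS and KLMS assume independent regressors, e.g., [4], [5]. Energy-conservation arguments [6] evaluate the steady state, provided that one exists. Stability results for dependent data use mixing or excitation conditions [7]–[9], together with decaying step sizes in the kernel case [10]. For merely ergodic data there are almost sure results in finite dimension [11]. These do not bound moments, and with dependent unbounded regressors the weights may have no finite moments at all [12]. The deterministic bounds of [13], [14] need no statistical assumptions, but they control only the error summed over time. Last-iterate bounds that are free of condition numbers are known for noiseless, realizable data in cyclic or i.i.d. order [15], [16].

We assume stationarity alone, and obtain three main results.

1. With finitely many features, the learning curve always converges. Its peak has a bound that depends only on $D$, $\mu$ and the label power (Theorem 2). To our knowledge this is new even for a single linear LMS filter.
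2. The bound is sharp, including its leading constant, for RFF in every input dimension (Theorem 3).
3. The exact Gaussian KLMS can have an unbounded learning curve at any given step size, even when it learns the indicator of a half-space without noise (Theorem 4).

The underlying reason is that the error at time $n$ behaves like a partial sum of a Fourier series. The link between Kaczmarz iterations along unitary orbits and bounded analytic functions is due to Kwapień and Mycielski [17]; see [18] for the effect of noise in that setting. Our upper bound uses triangular truncation, whose logarithmic dependence on the rank goes back to Macaev (see [20]) and was applied to Kaczmarz methods in [21]. We group rows by mass as in [22]. The lower bounds combine Landau's extremal function [19] with transport by slowly moving projections [23] and its holonomy [24]. Similar steering is used in quantum computation [25] and for divergent products of projections [26].

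Section II collects the background. Section III treats networks with stationary data, Section IV returns to the exact Gaussian kernel, and Section V concludes. Longer proofs are in the appendices. We write $ab^T$ for the operator $u\mapsto\langle b,u\rangle a$, and $\|\cdot\|_F$ for the Frobenius norm. For random scalars $u_1,\dots,u_K$ attached to the nodes, $\|u\|_{\rm ms}^2=\frac1K\sum_kE[u_k^2]$.

## II. Preliminaries

### A. Kernels and random Fourier features

Let $\mathcal H$ be a real separable Hilbert space of dimension $D\le\infty$, and let $z:\mathbb R^d\to\mathcal H$ be a feature map. The *Gaussian map* is $z(x)=\kappa(\cdot,x)$, where $\kappa(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)}$ and $\mathcal H$ is the reproducing kernel Hilbert space of $\kappa$. The *RFF map* is
$$z_\Omega(x)=\sqrt{2/D}\,\big(\cos\omega_i^Tx,\ \sin\omega_i^Tx\big)_{i=1}^{D/2}\in\mathbb R^D .$$
Both have unit norm. Our upper bounds hold for any map with $\|z\|\le1$. If $\|z\|\le U$, as for the phase-shifted cosines of [1], they apply to $z/U$ with step size $\mu U^2$, which produces the same errors.

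### B. Diffusion KLMS

Node $k\in\{1,\dots,K\}$ observes $(x_{k,n},y_{k,n})$ at time $n$. With $z_{k,n}=z(x_{k,n})$ and combination matrices $A_n$, the combine-then-adapt filter of [1] is
$$\begin{aligned}\psi_{k,n}&=\textstyle\sum_lA_n(k,l)\,\theta_{l,n-1},\\ \varepsilon_{k,n}&=y_{k,n}-\langle\psi_{k,n},z_{k,n}\rangle,\\ \theta_{k,n}&=\psi_{k,n}+\mu\,\varepsilon_{k,n}z_{k,n}.\end{aligned}\tag{1}$$
Unless stated otherwise, $\theta_{k,0}=0$.

For a single filter ($K=1$), put $P_n=I-\mu z_nz_n^T$. If its first sample is the one at time $s$, its errors are
$$\varepsilon_i=\sum_{j=s}^iC_{ij}y_j,\qquad C_{ii}=1,\qquad C_{ij}=-\mu\langle z_i,P_{i-1}\cdots P_{j+1}z_j\rangle\quad(j<i).\tag{2}$$
The coefficients do not depend on $s$. The next lemma is the classical energy bound [13], [14].

**Lemma 1.** *Let $\|z\|\le1$, let $0<\mu<2$, and let each $A_n$ be doubly stochastic. Sum over all nodes and over times $1,\dots,n$.*

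*(a) If the initial states vanish, then $\sum\varepsilon^2\le\frac4{(2-\mu)^2}\sum y^2$.*

*(b) If the labels vanish, then $\mu(2-\mu)\sum\varepsilon^2\le\sum_k\|\theta_{k,0}\|^2$.*

*Proof.* Combining does not increase $\sum_k\|\theta_k\|^2$, and adapting gives $\|\theta\|^2\le\|\psi\|^2+2\mu\varepsilon(y-\varepsilon)+\mu^2\varepsilon^2$. Hence
$$\mu(2-\mu)\sum\varepsilon^2\le\sum_k\|\theta_{k,0}\|^2+2\mu\sum\varepsilon y.$$
This gives (b), and (a) follows by Cauchy–Schwarz. ∎

### C. Landau's constants

Write $(1-w)^{-1/2}=\sum_{k\ge0}\alpha_kw^k$, so that $\alpha_k=4^{-k}\binom{2k}k$, and set
$$\Lambda_m=\sum_{k<m}\alpha_k^2=\frac{\ln m}\pi+O(1).$$
Let $s_m(F)$ be the sum of the first $m$ Taylor coefficients of $F$, with $s_m=0$ for $m\le0$.

**Theorem 1** (Landau [19]). *Let $F(w)=\sum_{k<m}\alpha_kw^k$. Then $B(w)=w^{m-1}F(1/w)/F(w)$ is analytic and bounded by one on the closed unit disc, and $s_m(B)=\Lambda_m$.*

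## III. Diffusion KLMS on Stationary Data

The following assumptions hold throughout.

**Assumption 1.** The sequence $\big(A_n,(x_{k,n},y_{k,n})_k\big)_{n\in\mathbb Z}$ is strictly stationary, and $\|y\|_{\rm ms}<\infty$.

**Assumption 2.** Every $A_n$ is doubly stochastic.

**Assumption 3.** The features satisfy $\|z\|\le1$, and $0<\mu<2$.

The nodes may have different distributions, and the links may be random or disconnected. The range of $\mu$ cannot be enlarged: for $\mu\ge2$, a constant unit feature with alternating labels already makes the error diverge.

Let $\mathcal X$ be a set containing all inputs. Define $D_n$ as the least positive integer such that
$$\dim S+\frac{4\mu n}{2-\mu}\,\sup_{x\in\mathcal X}\operatorname{dist}(z(x),S)^2\le D_n\tag{3}$$
for some finite-dimensional subspace $S\subset\mathcal H$. Then $D_n\le D$, and $D_n=O_\mu(n)$ in any dimension.

### A. Stability and steady state

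We first show that the network is an average of single filters that travel along a random walk.

**Lemma 2.** *Given the data and the links, let $(k_n)_{n\in\mathbb Z}$ be the Markov chain with uniform marginals and $\Pr(k_{n-1}=l\mid k_n=k)=A_n(k,l)$. Then $(z_{k_n,n},y_{k_n,n})$ is stationary. If $e_n$ is the error of a single filter run on this sequence, then*
$$\varepsilon_{k,n}=E[e_n\mid\text{data, links},\ k_n=k].$$
*In particular, $\|\varepsilon_n\|_{\rm ms}^2\le E[e_n^2]$.*

*Proof.* The chain exists by Assumption 2. Its conditional law commutes with time shifts, which gives stationarity.

Condition on the data and links, and let $\vartheta_n$ be the state of the single filter. Suppose that $E[\vartheta_{n-1}\mid k_{n-1}=l]=\theta_{l,n-1}$ for all $l$. The Markov property gives $E[\vartheta_{n-1}\mid k_n=k]=\psi_{k,n}$. The error and the update are affine in the state, so the claim follows by induction. The inequality is Jensen's. ∎

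**Theorem 2.** *For every $n$,*
$$\|\varepsilon_n\|_{\rm ms}\le\Gamma_n\|y\|_{\rm ms},\qquad\Gamma_n=\frac{\Lambda_{D_n}+3}{2-\mu}.\tag{4}$$
*If $D<\infty$, the errors at time $0$ of the network started at time $1-n$ converge in $L^2$ as $n\to\infty$. Consequently the learning curve has a limit, and*
$$\lim_{n\to\infty}\|\varepsilon_n\|_{\rm ms}\le\frac2{2-\mu}\|y\|_{\rm ms}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The bound involves neither the graph nor the eigenvalues of the feature autocorrelation matrix, which may be singular. It concerns the output error; no bound on the weights is claimed.

### B. Sharpness for random Fourier features

The steady-state bound is free of $D$, whereas the bound on the peak grows like $\ln D$. This growth does occur.

**Theorem 3.** *Let $d\ge1$ and let $D\ge8$ be even. Suppose that the frequencies $\omega_i$ are nonzero and distinct up to sign, as holds almost surely for Gaussian frequencies. Then, for the map $z_\Omega$ and any fixed combination matrix,*
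$$\sup_{\rm data}\ \sup_n\ \frac{\|\varepsilon_n\|_{\rm ms}}{\|y\|_{\rm ms}}=\frac{\ln D}{\pi(2-\mu)}+O_\mu(1).$$
*The outer supremum may be taken over all stationary data, or only over periodic sequences with a uniformly random phase.*

*Proof.* See Appendix B. ∎

The main step is a simulation result. With suitable inputs, the RFF filter imitates an LMS filter with arbitrary unit regressors in dimension $D-3$.

### C. The learning curve

We now separate the labels as
$$y_{k,n}=\langle\theta_o,z_{k,n}\rangle+v_{k,n}+\eta_{k,n},$$
where $\theta_o\in\mathcal H$ is fixed and all terms are jointly stationary with the data. The noise $\eta$ is i.i.d., has mean zero and variance $\sigma_\eta^2$, and is independent of the inputs and links. The term $v$ is arbitrary. It may contain the RFF approximation error, which is a function of the input.

Let $\rho\le1$ be an upper bound on $\|A_n-\mathbf 1\mathbf 1^T/K\|$, and put
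$$\sigma_*=\sigma_\eta\min\left\{\sqrt{\frac\mu{2-\mu}},\ \ \sqrt{\frac\mu{(2-\mu)K}}+\frac{2\mu\rho}{(2-\mu)\sqrt{1-\rho^2}}\right\}.$$

**Proposition 1.** *For every $n$,*
$$\|\varepsilon_n-\eta_n\|_{\rm ms}\le\|\theta_o\|\sqrt{\frac{D_n}{\mu(2-\mu)n}}+\Gamma_n\|v\|_{\rm ms}+\sigma_*,\tag{5}$$
$$\Big(\frac1n\sum_{j=1}^n\|\varepsilon_j-\eta_j\|_{\rm ms}^2\Big)^{1/2}\le\frac{\|\theta_o\|}{\sqrt{\mu(2-\mu)n}}+\frac{2\|v\|_{\rm ms}}{2-\mu}+\sigma_*.\tag{6}$$

*Proof.* See Appendix C. ∎

**Remark 2.** For $D<\infty$, Theorem 2 and (6) show that $\lim_n\|\varepsilon_n-\eta_n\|_{\rm ms}$ exists and is at most $\frac2{2-\mu}\|v\|_{\rm ms}+\sigma_*$. If $\rho<1$, then $\sigma_*^2\sim\mu\sigma_\eta^2/(2K)$ as $\mu\to0$. Thus the familiar $K$-fold reduction of the noise floor does not require independent inputs.

## IV. Revisiting the Exact Gaussian Kernel

Take the Gaussian map, with inputs in a ball of radius $R$. In a suitable orthonormal basis, the coordinates of $z(x)$ are $e^{-\|x\|^2/(2\sigma^2)}(x/\sigma)^{\mathbf j}/\sqrt{\mathbf j!}$, for $\mathbf j\in\mathbb N_0^d$. The total square of those with $|\mathbf j|>p$ is a Poisson tail, at most $e^{R^2/\sigma^2}2^{-p}$. Taking $p$ of order $\ln n$ in (3) gives
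$$D_n=O(\ln^dn),\qquad\Gamma_n=O(\ln\ln n).\tag{7}$$
This slowly growing factor cannot be replaced by a constant.

**Theorem 4.** *Consider the Gaussian map with any $d\ge1$, $\sigma>0$ and $0<\mu<2$, on a single node or any fixed network. Let the labels be noiseless: $y_{k,n}=f(x_{k,n})$.*

*(a) Let $f$ be bounded, and discontinuous at a point $x^\circ$. Every ball around $x^\circ$ carries a stationary mixing input sequence for which*
$$\limsup_{n\to\infty}\|\varepsilon_n\|_{\rm ms}=\infty.$$
*The same conclusion holds for some bounded continuous $f$.*

*(b) Suppose that on bounded sets the modulus of continuity of $f$ is $o(1/\ln(1/\delta))$ as $\delta\to0$. Then $\|\varepsilon_n\|_{\rm ms}\to0$ for every bounded stationary input sequence.*

*Proof.* Part (a) is proved in Appendix D.

For (b), multiply $f$ by a smooth compactly supported function that equals one on the inputs. The modulus of continuity $\varpi$ of the product satisfies the same condition. Take a real Schwartz function of integral one whose Fourier transform is supported in the unit ball, and convolve with it at scale $1/W$. The result $f_W$ satisfies
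$$\|f-f_W\|_\infty=O(\varpi(1/W)),\qquad\|f_W\|_{\mathcal H}^2=c\int|\hat f_W(\omega)|^2e^{\sigma^2\|\omega\|^2/2}\,d\omega=O(e^{\sigma^2W^2/2}).$$
Apply (5) with $\theta_o=f_W$ and $\sigma^2W^2=\ln n$. By (7), the first term is $O(n^{-1/4}\ln^{d/2}n)$ and the second is $O(\varpi(1/W)\ln W)$. Both tend to zero. ∎

**Remark 3.** On the data of part (a), every RFF filter has a convergent learning curve, by Theorem 2. The finite approximation therefore has a stability property that the exact filter lacks.

Theorem 4 parallels the theorems of du Bois-Reymond and Dini–Lipschitz on Fourier series. Fejér's theorem also has a counterpart. It uses the shrinkage factor known from Halpern's iteration [27] and from Pegasos [28].

**Proposition 2.** *Replace the last line of (1) by*
$$\theta_{k,n}=\frac n{n+1}\big(\psi_{k,n}+\mu\,\varepsilon_{k,n}z_{k,n}\big).$$
*Then, for any $D\le\infty$ and every $n$, $\|\varepsilon_n-\eta_n\|_{\rm ms}$ is at most the right side of (6). In particular, for the Gaussian map and any square-integrable noiseless target, the MSE tends to zero on every stationary input.*

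*Proof.* Let $\theta^{(s)}_n$ be the state of the unmodified network whose first sample is at time $s$, so that $\theta^{(n+1)}_n=0$. The update is affine, so by induction the modified state is $\frac1{n+1}\sum_{s=1}^{n+1}\theta_n^{(s)}$. Hence the modified error at time $n$ is the average of the errors of the networks started at $s=1,\dots,n$. Stationarity and convexity bound $\|\varepsilon_n-\eta_n\|_{\rm ms}$ by the left side of (6).

The last claim follows because the Gaussian space $\mathcal H$ is dense in $L^2$ of every probability measure on $\mathbb R^d$. ∎

## V. Conclusion

Diffusion KLMS with $D$ random features has a bounded, convergent learning curve on all stationary data of finite power. Its worst-case peak gain is $\ln D/(\pi(2-\mu))+O_\mu(1)$. The exact Gaussian filter has no such guarantee at any step size, but a simple shrinkage repairs it. The inputs behind the lower bounds are worst-case constructions, and we make no claim about their frequency in practice. We have not determined whether the growth rate in (7), or the continuity condition in Theorem 4(b), is sharp.

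## Appendix A: Proof of Theorem 2

Conditional expectation is a contraction in $L^2$. By Lemma 2 it therefore suffices to treat $K=1$.

**1) A trace bound.** For any features $z_1,\dots,z_n$, put $g_j=P_1\cdots P_{j-1}z_j$. The number $\langle g_j,u\rangle$ is the $j$-th error of the filter with labels $\langle u,z_j\rangle$. It is also minus the $j$-th error of the filter with zero labels and initial state $u$. Lemma 1 gives
$$\mu(2-\mu)\sum_j\langle g_j,u\rangle^2\le\min\Big\{\|u\|^2,\ \frac{4\mu}{2-\mu}\sum_j\langle z_j,u\rangle^2\Big\}.\tag{8}$$
With $S$ as in (3), sum the first bound over an orthonormal basis of $S$ and the second over one of $S^\perp$. This yields
$$\mu(2-\mu)\sum_{j\le n}\|g_j\|^2\le D_n.\tag{9}$$
For stationary features, $g_{j+1}$ is the contraction $P_1$ applied to a vector with the law of $g_j$. Hence $E\|g_j\|^2$ is nonincreasing, and
$$E\|g_n\|^2\le\frac{D_n}{\mu(2-\mu)n}.\tag{10}$$
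All three bounds also apply to the time-reversed sequence.

**2) Triangular truncation.** Let $X$ be a square matrix with $\|X\|\le1$ and $\|X\|_F^2\le m$, for an integer $m\ge1$. We claim that its strictly upper triangular part has norm at most $\Lambda_m+1$.

Let $L(i)\in\{0,\dots,m\}$ be the integer part of the total squared norm of the rows before row $i$. Since $L$ is nondecreasing,
$$\mathbb 1\{i<j\}=\mathbb 1\{L(i)<L(j)\}+\mathbb 1\{i<j,\ L(i)=L(j)\}.$$
The second term selects a block diagonal matrix. In each block the last row is zero, and the other rows have total squared norm below one. This part has norm at most one.

For the first term, set $\alpha_k=0$ for $k<0$. Since $(\sum\alpha_kw^k)^2=1/(1-w)$,
$$\mathbb 1\{L(i)<L(j)\}=\sum_{c=0}^{m-1}\alpha_{c-L(i)}\,\alpha_{L(j)-1-c}.$$
The selected matrix is therefore $\sum_cU_cXV_c$, where $U_c,V_c$ are diagonal, $\sum_cU_c^2\preceq\Lambda_mI$ and $\sum_cV_c^2\preceq\Lambda_mI$. By Cauchy–Schwarz its norm is at most $\Lambda_m$. This proves the claim.

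**3) The bound (4).** Let $N$ be a multiple of $n$. Let $C^{[n]}$ be the $N\times N$ matrix that keeps the entries of (2) with $0\le i-j<n$, and divide it into $n\times n$ blocks. By Lemma 1(a), the diagonal blocks have norm at most $2/(2-\mu)$.

The only other nonzero blocks lie just below the diagonal. Each is the strictly upper triangular part of the corresponding full block $X$ of $C$. If $b$ is the last column time of $X$, its entries are $-\mu\langle g_i,h_j\rangle$, where
$$g_i=P_{b+1}\cdots P_{i-1}z_i,\qquad h_j=P_b\cdots P_{j+1}z_j.$$
Apply (8) to both families and (9) to the first. We get
$$\|X\|\le\frac1{2-\mu},\qquad\|X\|_F^2\le\frac\mu{2-\mu}\sum_i\|g_i\|^2\le\frac{D_n}{(2-\mu)^2}.$$
Step 2 now gives $\|C^{[n]}\|\le\Gamma_n$ for every realization.

For $n\le i\le N$, the entry $(C^{[n]}y)_i$ has the law of $\varepsilon_n$. Hence
$$(N-n+1)E[\varepsilon_n^2]\le\Gamma_n^2\,N\,E[y_0^2].$$
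Letting $N\to\infty$ proves (4).

**4) Convergence for $D<\infty$.** Let $V$ be the span of all $z_j$, $j\in\mathbb Z$, and let $T_{j,p}=P_{j+p}\cdots P_{j+1}$. We first check that $\|T_{j,p}|_V\|\to0$ almost surely as $p\to\infty$ (cf. [11]).

The matrices $T_{j,p}^TT_{j,p}$ decrease to a limit $Q_j$. The reversed form of (10) gives $Q_jz_j=0$, so $Q_{j-1}=P_jQ_jP_j=Q_j$. Thus all $Q_j$ coincide and vanish on $V$, as required.

Fix $p$, and call a time $j$ *active* if $\|T_{j,p}|_V\|\le\frac12$. The labels at inactive times form a stationary sequence whose $L^2$ norm tends to zero as $p\to\infty$. By (4), their contribution to the error is small uniformly in $n$. We may therefore assume that $y_j=0$ at inactive times.

Let $e^{(n)}=\sum_{-n<j\le0}C_{0j}y_j$. For $n'>n\ge1$ write $e^{(n')}-e^{(n)}=\sum_{r\ge0}X_r$, where $X_r$ collects the terms $j$ with exactly $r$ active times strictly between $j$ and $0$. Each $X_r$ has at most one nonzero term. Shifting $j$ to the origin in each term gives
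$$E[X_r^2]\le E\Big[y_0^2\sum_{i\ge n}C_{i0}^2\,\mathbb 1\{(0,i)\text{ contains exactly }r\text{ active times}\}\Big].$$

Suppose that $0$ is active, and let $j_r$ be the $r$-th active time after $j_0=0$. The product $P_{j_r}\cdots P_1$ contains $\lfloor r/p\rfloor$ disjoint factors $T_{j,p}$ with $j$ active. Each of them contracts $V$ by one half. By Lemma 1(b),
$$\sum_{i>j_r}C_{i0}^2\le\frac\mu{2-\mu}\,4^{-\lfloor r/p\rfloor}.$$
Consequently,
$$\|e^{(n')}-e^{(n)}\|_{L^2}\le\sum_{r\ge0}\Big(E\Big[y_0^2\min\Big\{\frac{\mu\,4^{-\lfloor r/p\rfloor}}{2-\mu},\ \sum_{i\ge n}C_{i0}^2\Big\}\Big]\Big)^{1/2}.$$
The inner tail tends to zero as $n\to\infty$, so the right side does too, by dominated convergence. Thus $e^{(n)}$ converges in $L^2$.

Since $e^{(n)}$ has the law of $\varepsilon_n$, the MSE converges. Its limit equals that of its time averages, which Lemma 1(a) bounds. ∎

## Appendix B: Proof of Theorem 3

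The upper bound is (4). For the lower bound, give all nodes the same data. Combining then has no effect, so we may take $K=1$. We first find bad regressors, and then show how to imitate them.

**Lemma 3.** *For $0<\nu<2$ and $m\ge2$ there are unit vectors $u_1,u_2,\ldots\in\mathbb R^m$ with the following property. Run a single filter with these features, step size $\nu$ and all labels equal to one, starting from zero at any index. Its $m$-th error is the same number $\gamma_m$, and*
$$\gamma_m\ge\frac{\Lambda_m-c(\nu)}{2-\nu},$$
*where $c$ is bounded on compact subsets of $(0,2)$.*

*Proof.* Let $a=1-\nu$, $a_*=\max\{|a|,\frac14\}$ and $b=1-2\sqrt{a_*}\in(-1,0]$. With $B$ from Theorem 1, define
$$M=\frac{w+b}{1+bw},\qquad p=w\Big(\frac{1+M}2\Big)^2,\qquad q=\frac a{a_*}\Big(\frac{1-M}2\Big)^2,\qquad\Psi=pB+q.$$
In the open disc, $|\Psi|\le(1+|M|^2)/2<1$. Also $\Psi(0)=1-\nu$ and $p(1)=1$.

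The coefficients of $B$ have square sum at most one, so $|s_{m-k}(B)-s_m(B)|\le\sqrt k$. Therefore
$$s_m(\Psi)=\sum_kp_k\,s_{m-k}(B)+s_m(q)\ge\Lambda_m-c(\nu),\qquad c(\nu)=\sum_k\big(\sqrt k\,|p_k|+|q_k|\big).$$
The Taylor coefficients $p_k,q_k$ decay geometrically, locally uniformly in $\nu$.

Put $T=(1+\Psi)/(2-\nu)$. Then $T(0)=1$ and $\operatorname{Re}(1/T)\ge1-\nu/2$. Define real numbers $r_t$ by $r_0=1$ and $1/T=1+\nu\sum_{t\ge1}r_tw^t$. Then $\operatorname{Re}(1+2\sum_{t\ge1}r_tw^t)\ge0$. By Herglotz's theorem, $(r_{|s-t|})$ is positive semidefinite.

Choose $u_1,\dots,u_m\in\mathbb R^m$ with this Gram matrix. The map $u_t\mapsto u_{t+1}$, $t<m$, preserves inner products, so it extends to an orthogonal matrix $U$. Set $u_t=U^{t-1}u_1$ for all $t$.

From any starting index, the first $m$ errors solve $\varepsilon_i+\nu\sum_{j<i}r_{i-j}\varepsilon_j=1$. Hence $\varepsilon_m=s_m(T)=(1+s_m(\Psi))/(2-\nu)$. ∎

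A *word* is a finite sequence of inputs. With zero labels it acts on the state as a product of the operators $P_x=I-\mu z(x)z(x)^T$.

Call three points $x_1,x_2,x_3$ and a direction $e$ *regular* if all $\langle z(x_i),z(x_j)\rangle$ are nonzero and the six vectors $z(x_i),\partial_ez(x_i)$ are linearly independent. Let $\Pi$ be the orthogonal projection onto $\mathcal N=\{z(x_1),z(x_2),z(x_3)\}^\perp$.

**Lemma 4.** *Let $z$ be smooth with $\|z\|=1$, and suppose that no nonzero vector is orthogonal to $z(x)$ for all $x$ in a ball. Let $(x_1,x_2,x_3;e)$ be regular. For any unit vectors $u,u'\in\mathcal N$ there are orthogonal maps $\tau$ of $\mathcal N$, with $\tau u$ arbitrarily close to $u'$, such that $\tau\Pi$ and $\tau^{-1}\Pi$ are operator-norm limits of words. The inputs can be taken arbitrarily close to the points $x_i$.*

*Proof.* Let the triple $\xi$ range over a product of small balls around the $x_i$, and let $e'$ range over a small neighborhood of $e$, so that $(\xi;e')$ stays regular. Write $\Pi(\xi)$ and $\mathcal N(\xi)$ for the corresponding projection and subspace. Put $a\wedge b=ab^T-ba^T$. For a finite-dimensional subspace $V$, let $\mathfrak{so}(V)$ be the span of all $a\wedge b$ with $a,b\in V$.

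*Transport.* The product of the three operators $P_x$, $x\in\xi$, is the identity on $\mathcal N(\xi)$ and a strict contraction on its three-dimensional complement. Its powers converge to $\Pi(\xi)$.

Along a piecewise smooth path $\xi_t$ from the base triple, solve $\dot\tau=[\dot\Pi,\Pi]\tau$ with $\tau_0=I$. Then $\tau_t$ is orthogonal and maps $\mathcal N$ onto $\mathcal N(\xi_t)$ [23]. For $w\in\mathcal N$, the vector $w_t=\tau_tw$ satisfies $\dot w_t=\dot\Pi w_t$. Hence $\Pi(\xi_{t+h})w_t=w_{t+h}+O(h^2)\|w\|$ on each smooth piece. Products of the projections along finer and finer partitions therefore converge in norm to $\tau_t\Pi$.

Let $\mathcal G$ be the norm closure of the group of maps $\tau|_{\mathcal N}$ obtained from closed paths. For every $\tau\in\mathcal G$, the operator $\tau\Pi$ is a limit of words. By the Trotter product and commutator formulas,
$$\mathfrak g=\{X\text{ bounded}:e^{tX}\in\mathcal G\text{ for all real }t\}$$
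is a Lie algebra.

*Curvature.* At a triple $\xi$, let $G$ be the Gram matrix of its three features. Let $z_i^\sharp$ be the dual basis of their span, and put $a_i=\Pi(\xi)\,\partial_{e'}z(\xi_i)$. If $\partial_i$ denotes motion of the $i$-th point in direction $e'$, differentiation gives
$$\partial_i\Pi=-a_i(z_i^\sharp)^T-z_i^\sharp a_i^T,\qquad\Pi[\partial_i\Pi,\partial_j\Pi]\Pi=(G^{-1})_{ij}\,a_i\wedge a_j.\tag{11}$$
Transport around a coordinate square of side $h$ acts on $\mathcal N(\xi)$ as $I\pm h^2(G^{-1})_{ij}\,a_i\wedge a_j+O(h^3)$.

Travel to $\xi$ along a path with transport $\tau$, go $n$ times around a square of side $\sqrt{t/n}$, and return. Letting $n\to\infty$ shows that $(G^{-1})_{ij}\,\tau^{-1}a_i\wedge\tau^{-1}a_j\in\mathfrak g$.

Since $G$ has no zero entry, $G^{-1}$ is not block diagonal under any permutation. So at least two of its three entries above the diagonal are nonzero. The $a_i$ are independent, and two independent elements generate $\mathfrak{so}(3)$. Thus $\mathfrak g\supset\mathfrak{so}(V)$ for each of the spaces
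$$V=\tau^{-1}\operatorname{span}\{a_1,a_2,a_3\}.\tag{12}$$

*The spaces (12) span a dense subspace of $\mathcal N$.* Suppose that $w\in\mathcal N$ is orthogonal to all of them. Along any path, $w_t$ is orthogonal to the derivatives of $z$ at the three current points for an open set of directions, and hence for all directions. By (11), $\dot w_t=0$. Thus $w\in\mathcal N(\xi)$ for every $\xi$, which forces $w=0$.

*Joining the spaces.* Suppose that $\mathfrak g$ contains $\mathfrak{so}(V)$ and $\mathfrak{so}(W)$, where $V$ and $W$ have finite dimensions at least three and are not orthogonal. We claim that it contains $\mathfrak{so}(V+W)$.

Write $V+W=V\oplus V'$ orthogonally, and let $\mathfrak h=\mathfrak g\cap\mathfrak{so}(V+W)$. An element of $\mathfrak h$ has components in $\mathfrak{so}(V)$, $V\wedge V'$ and $\mathfrak{so}(V')$. The first belongs to $\mathfrak h$. For an orthonormal basis $(b_i)$ of $V$, the operator $\sum_{i<j}(\operatorname{ad}\,b_i\wedge b_j)^2$ multiplies the second component by $1-\dim V$ and annihilates the third. Hence all three belong to $\mathfrak h$.

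As $\dim V\ge3$, products of elements of $\mathfrak{so}(V)$ span all operators on $V$. It follows that $\mathfrak h\cap(V\wedge V')=V\wedge F$ for a subspace $F\subset V'$. For $Y\in\mathfrak h\cap\mathfrak{so}(V')$, $b\in V$ and $w\in F$, we have $[Y,b\wedge w]=b\wedge Yw$, so $Y$ preserves $F$.

Therefore $V\oplus F$ is invariant under $\mathfrak h$, and in particular under $\mathfrak{so}(W)$. It is not orthogonal to $W$, so it contains $W$. Thus $F=V'$. Brackets of elements of $V\wedge V'$ supply $\mathfrak{so}(V')$, which proves the claim.

The spaces (12) vary continuously along paths and with $e'$. Any two of them are thus linked by a finite chain in which consecutive spaces are not orthogonal. By the claim, any finitely many of them lie in a finite-dimensional space $V$ with $\mathfrak{so}(V)\subset\mathfrak g$. By density, $V$ can be chosen to contain unit vectors arbitrarily close to $u$ and $u'$. Its rotations belong to $\mathcal G$ and act transitively on its unit sphere. ∎

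**Cells.** Suppose that some labeled word, called the *probe*, acts on states $\phi\in\mathcal N$ by
$$\phi\mapsto\phi+\mu'(Y-\langle\phi,a\rangle)a,\qquad\beta:=\|\Pi a\|>0.\tag{13}$$
We call $Y-\langle\phi,a\rangle$ its residual. Let $\tau u=\Pi a/\beta$. Applying $\tau\Pi$, then the probe, then $\tau^{-1}\Pi$ gives
$$\phi\mapsto\phi+\nu\,(Y/\beta-\langle\phi,u\rangle)u,\qquad\nu=\mu'\beta^2.$$
This is an LMS step with feature $u$. The residual of the probe is $\beta$ times the error of that step.

Place the vectors $u_t$ of Lemma 3 in $\mathcal N$. The $t$-th *cell* consists of the probe between two words from Lemma 4 that approximate these maps for $u=u_t$. Starting from zero at any probe, the $m$-th residual is then as close to $Y\gamma_m$ as we wish.

Since $\Pi P_{x_1}=\Pi$, prefixing copies of $x_1$ to a word does not spoil the approximation. Hence finitely many cells can be given a common length $\ell$, with the probe in a common position.

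**Completion of the proof.** Choose $e$ so that the numbers $\pm\omega_i^Te$ are distinct. Along the line $x=te$, the mean of $z_\Omega z_\Omega^T$ is $I/D$. The features therefore span $\mathbb R^D$, and analyticity gives the first hypothesis of Lemma 4.

The derivatives of $z_\Omega(te)$ of orders $0,\dots,5$ at $t=0$ are independent, by a Vandermonde argument. Up to factorials, they are limits of divided differences at three double nodes. So any three distinct points of the line that are close enough to zero are regular.

The mean of $\|\Pi z_\Omega\|^2$ along the line is $1-3/D$. Choose $x_*$ with $\beta^2=\|\Pi z_\Omega(x_*)\|^2\ge1-4/D$. The single sample $(x_*,1)$ is a probe with $\mu'=\mu$ and $Y=1$. Give all other samples the label zero, and take $m=D-3$.

Repeat cells $1,\dots,N$ periodically, with a uniformly random phase. Then $E[y_0^2]=1/\ell$. With probability $(N-m+1)/(N\ell)$, time $1$ is the probe of one of the first $N-m+1$ cells. On that event the error at time $n=(m-1)\ell+1$ is arbitrarily close to $\gamma_m$. Taking $N$ large, we see that the supremum in Theorem 3 is at least
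$$\gamma_m\ge\frac{\Lambda_{D-3}-c(\mu\beta^2)}{2-\mu\beta^2}\ge\frac{\ln D}{\pi(2-\mu)}-O_\mu(1).$$
Here we used $\mu\beta^2\in[\mu/2,\mu]$ and $1-\beta^2\le4/D$. ∎

## Appendix C: Proof of Proposition 1

The errors are linear in the labels, so we treat the three parts separately and use the triangle inequality.

For $v$, use (4) and Lemma 1(a). For the labels $\langle\theta_o,z_{k,n}\rangle$, the single filter of Lemma 2 has error $\langle g_n,\theta_o\rangle$, and (10) gives the first term of (5). The first term of (6) follows from Lemma 1(b), applied to the states $\theta_{k,n}-\theta_o$.

It remains to treat the labels $\eta$. Let $Z_n:\mathbb R^K\to\mathcal H^K$ send $(c_k)$ to $(c_kz_{k,n})$. Let $A_n$ act blockwise on $\mathcal H^K$, and put $M_n=(I-\mu Z_nZ_n^T)A_n$. The network state satisfies
$$w_n=M_nw_{n-1}+\mu Z_n\eta_n,\qquad\eta_n-\varepsilon_n=\xi_n:=Z_n^TA_nw_{n-1}.$$

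Consider any recursion $u_n=M_nu_{n-1}+\zeta_n$ with $u_0=0$. Suppose that $\zeta_n$ is centered given the inputs, the links and the past noise, and that $E\|\zeta_n\|^2\le s$. The computation in Lemma 1 gives
$$\mu(2-\mu)\sum_{j\le n}E\|Z_j^TA_ju_{j-1}\|^2\le ns.\tag{14}$$
Taking $u=w$ and $s=K\mu^2\sigma_\eta^2$ gives the first entry of $\sigma_*$ in (6).

For the second entry, let $J$ be the projection of $\mathcal H^K$ that averages over the nodes. Starting from zero, define
$$u_n=M_nu_{n-1}+\mu JZ_n\eta_n,\qquad\delta_n=A_n\delta_{n-1}+\mu(I-J)Z_n\eta_n,\qquad d_n=Z_n^TA_n\delta_{n-1}.$$
Then (14) holds for $u$ with $s=\mu^2\sigma_\eta^2$. Since $J\delta_n=0$, we have $E\|\delta_n\|^2\le\rho^2E\|\delta_{n-1}\|^2+K\mu^2\sigma_\eta^2$. Hence
$$\|d_n\|_{\rm ms}^2\le\frac{\mu^2\sigma_\eta^2\rho^2}{1-\rho^2}.$$
Substitution shows that $w_n-u_n-\delta_n$ is the state of (1) with labels $-d_n$. If $\varepsilon'_n$ are the errors of that filter, then $\xi_n=Z_n^TA_nu_{n-1}-\varepsilon'_n$. Lemma 1(a) bounds $\varepsilon'$ and completes (6).

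Finally, given the inputs and links, the contributions of different noise samples to $\xi_n$ are uncorrelated. Starting the network earlier only adds such contributions. By stationarity, $\|\xi_n\|_{\rm ms}^2$ is therefore nondecreasing. Its time averages are at most $\sigma_*^2$, so every term is too. This completes (5). ∎

## Appendix D: Proof of Theorem 4(a)

As in Appendix B, take $K=1$. The labels are now bounded, so the probes must occupy a fixed fraction of the time. We build a long probe from two nearby points with different labels.

**1) The probe.** Let $x_1=x^\circ$. Choose points $x'\to x_1$ such that $f(x')-f(x_1)\to\Delta\ne0$ and the directions of $x'-x_1$ converge to some $e$. Choose $x_2,x_3$ inside the given ball so that the three points $x_i$ are distinct.

Gaussian kernels at distinct points and their directional derivatives are linearly independent, as one sees from their Fourier transforms. Thus $(x_1,x_2,x_3;e)$ is regular. The functions in $\mathcal H$ are analytic, so Lemma 4 applies.

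Write $z(x')=c\,z(x_1)+s\,a'$, where $a'\perp z(x_1)$ is a unit vector and $s>0$. Then $s\to0$. Both $a'$ and $(z(x')-z(x_1))/s$ converge to $a=\partial_ez(x_1)/\|\partial_ez(x_1)\|$. By regularity, $\beta=\|\Pi a\|>0$.

Present the pair of inputs $x_1,x'$ repeatedly, with their labels. The interpolant of these two samples is
$$\theta^\sharp=f(x_1)z(x_1)+\frac{f(x')-cf(x_1)}s\,a',$$
so $s\theta^\sharp\to\Delta a$. Each pair multiplies $\theta-\theta^\sharp$ by $P_{x'}P_{x_1}$.

This operator is the identity on the orthogonal complement of $z(x_1)$ and $a'$. In the basis $(z(x_1),a')$, its restriction tends to $\operatorname{diag}((1-\mu)^2,1)$. Its eigenvalues satisfy $(1-\lambda)(1-\lambda')=\mu^2s^2$. Hence the larger one, $\lambda$, tends to one from below, and the two spectral projections tend to $z(x_1)z(x_1)^T$ and $aa^T$.

Use the scaled state $\phi=s\theta$. Uniformly in $t\ge0$ and over bounded sets of $\phi\in\mathcal N$, $t$ pairs act by
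$$\phi\mapsto\phi+(1-\lambda^t)(\Delta-\langle\phi,a\rangle)a+o(1).\tag{15}$$
Choose $q\to\infty$ with $\lambda^q\to\frac12$. In the limit, $q$ pairs form a probe (13) with $\mu'=\frac12$ and $Y=\Delta$.

If $\varepsilon,\varepsilon'$ are the two errors of a pair that begins in state $\phi$, then
$$\varepsilon'-(1-\mu c)\varepsilon=f(x')-f(x_1)-\langle\theta,z(x')-z(x_1)\rangle=\Delta-\langle\phi,a\rangle+o(1).\tag{16}$$

**2) A bad word.** Fix a large $m$ and build $2m$ cells, with $\nu=\beta^2/2$. First fix sufficiently accurate words from Lemma 4, and then let $x'\to x_1$. All inputs carry the labels $f(x)$. The words from Lemma 4 have fixed lengths and $f$ is bounded, so their labels change $\phi$ by only $O(s)$. The cell length is $\ell=2q+O(1)$.

Start the filter at the beginning of pair $t+1$, where $0\le t<q$, in any of the first $m$ cells. For large $q$, such positions make up at least one fifth of the word. At time $n=(m-1)\ell+1$, the filter reaches the same position $m-1$ cells later.

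In the limiting description (15), the incomplete first probe multiplies the first simulated label by a number in $[0,1]$. By (2), this changes the $m$-th residual by at most $|\Delta|$. The last probe therefore begins with a residual of size at least $|\Delta|(\gamma_m-1)$. Its first $t$ pairs reduce that residual by a factor of at most two.

With accurate enough approximations, the left side of (16) at time $n$ has size at least $|\Delta|(\gamma_m-2)/2$. Since $|1-\mu c|\le1$,
$$\varepsilon_n^2+\varepsilon_{n+1}^2\ge\Delta^2(\gamma_m-2)^2/8\tag{17}$$
for all these starting positions.

**3) A stationary sequence.** The number $\nu$ does not depend on $m$, so $\gamma_m\to\infty$. For $j\ge1$, choose a word $W_j$ for which the right side of (17) is at least $4^j$, and call its time index $n_j$. Let $W_0$ be the single input $x_1$.

Concatenate independent words, choosing $W_j$ with probability proportional to $2^{-j}/|W_j|$, where $|W_j|$ is its length. The current word and the position in it form an irreducible, aperiodic, positive recurrent Markov chain. Its stationary version is mixing, and it lies in $W_j$ with probability $2^{-j-1}$. Therefore
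$$E[\varepsilon_{n_j}^2]+E[\varepsilon_{n_j+1}^2]\ge\tfrac15\,2^{-j-1}\,4^j\longrightarrow\infty.$$
Each $E[\varepsilon_n^2]$ is finite, so the upper limit is infinite.

**4) A continuous target.** For a given $\Delta$, the estimates in steps 1 and 2 are uniform over all $f$ with $|f|\le1$, $f(x_1)=0$ and $f(x')=\Delta$. Fix a direction $e$ and build $W_j$ with $\Delta=1/j$, using distinct points $x'_j\to x_1$. By Tietze's theorem there is a continuous $f$ with $|f|\le1$, $f(x_1)=0$ and $f(x'_j)=1/j$. Step 3 applies to this $f$. ∎
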